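# Nonparametric estimation of the best independent component approximation

Claude

*Autonomous unpublished manuscript*

We consider estimation of the Kullback–Leibler projection of a $d$-dimensional density onto the independent component analysis model. The density has Hölder smoothness $s$, need not belong to the model, and may vanish. We find the minimax exponent for estimating the directions of the projection, for all $s>0$ and $d\geq 2$. For compactly supported densities, the directions can be estimated at the rate $n^{-1/2}$ if and only if $s\geq 3$, and the projected density can be estimated at the one-dimensional rate if and only if $s\geq 1+\sqrt2$. The optimal exponents are attained by the kernel minimum mutual information method. This method is asymptotically efficient for $s>3$, and for $s>2$ when the model is correct.

*Keywords:* entropy; independent component analysis; minimax rates; misspecified models; projection pursuit

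## 1. Introduction

Suppose that we observe independent copies $X_1,\dots,X_n$ of a random vector $X$ with law $P$ and density $p$ on $\mathbb R^d$, $d\geq2$. Independent component analysis (ICA) fits to these data a density

$$|\det B|\prod_{j=1}^d p_j(\beta_j^{\rm T}x),\qquad B=(\beta_1,\dots,\beta_d).\tag{1}$$

We do not assume that $p$ has this form. Let $f_\theta$ be the density of $\theta^{\rm T}X$ and let $H(\theta)=-\int f_\theta\log f_\theta$. For fixed $B$, the Kullback–Leibler divergence from $p$ to (1) is smallest when $p_j=f_{\beta_j}$. It then equals $\Psi(B)+\int p\log p$, where

$$\Psi(B)=\sum_{j=1}^dH(\beta_j)-\log|\det B|.\tag{2}$$

Our targets are the minimizer $B^*$ of $\Psi$ and the corresponding density $p^*$ of the form (1).

When (1) holds exactly, Samarov and Tsybakov (2004) estimated the directions at the rate $n^{-1/2}$ and the density at the rate $n^{-s/(2s+1)}$, assuming smoothness $s>d+3$ and a condition on eigenvalues. They noted that (1) is usually regarded only as an approximation, and left two questions open. One is the conjectured consistency of the contrast methods of Pham (1996) and Cardoso (1999). The other is whether the $\sqrt n$ rate of Hall (1988) for a single projection pursuit direction extends to an approximation with several components.

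Cumulant methods such as Cardoso's are now well understood (Miettinen *et al.* 2015). Under model (1), Chen and Bickel (2006) constructed efficient estimators, Lepski and Rebelles (2020) obtained minimax rates for the density when $d=2$, and Auddy and Yuan (2023) treated large $d$. Samworth and Yuan (2012) studied projection onto the smaller model with log-concave components. These results do not give a rate for $B^*$ outside the model.

Technically, the closest work concerns estimation of a single entropy. Berrett *et al.* (2019) obtain efficiency when the derivatives of the density are controlled by its size. Without such a restriction, Han *et al.* (2020) find the univariate rate $(n\log n)^{-s/(s+1)}+n^{-1/2}$ on Lipschitz balls with $s\leq2$. Thus the value of an entropy is estimable at the parametric rate once $s\geq1$.

We show that the minimizer of (2) is considerably harder to estimate. Its minimax rate is $n^{-r(s)+o(1)}$, where

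$$r(s)=\begin{cases}s/(2s+2),&0<s\leq2,\\ (s-1)/(s+1),&2\leq s\leq3,\\ 1/2,&s\geq3.\end{cases}\tag{3}$$

An estimator of Pham's type attains this exponent, with no trimming and no lower bound on the densities. So the first question has a positive answer for this estimator. The answer to the second depends on whether $s\geq3$, whatever the dimension.

The exponents come from regions where a projected density is small. Ripples of width $\varepsilon$ and height $\varepsilon^s$ placed there cannot be resolved if $n\varepsilon^{s+1}\ll1$. They change $H$ by $\varepsilon^s$ over an angle $\varepsilon$. For $s>2$ this moves the minimizer by $\varepsilon^{s-1}$. For $s<2$ it can create a new minimizer at distance $\varepsilon^{s/2}$.

Section 2 defines the estimator. Section 3 gives its rates and limit law, Section 4 gives the lower bounds, and Section 5 treats $p^*$. The lemmas are proved in the Appendix.

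## 2. The method of estimation

Let $K$ be a positive kernel and $K_h=h^{-1}K(\cdot/h)$, $0<h\leq1$. For a probability measure $Q$ with exponentially decreasing tails, put

$$f_h(u)=\int K_h(u-\theta^{\rm T}x)\,dQ(x),\qquad M_h(u)=\int xK_h(u-\theta^{\rm T}x)\,dQ(x),$$

and $H_h(\theta;Q)=-\int f_h\log f_h$. We omit $Q$ when $Q=P$. In that case $f_h=K_h*f$ and $M_h=K_h*M$, where $f=f_\theta$ and $M(u)={\rm E}(X\mid\theta^{\rm T}X=u)f(u)$. When $Q$ is the empirical measure $P_n$ we write $\hat f,\hat M,\hat H$.

Let $S$ be the sample covariance matrix. The estimator $\hat B$ is any measurable minimizer of

$$\sum_{j=1}^d\hat H(\beta_j)-\log|\det B|\qquad\text{subject to }\beta_j^{\rm T}S\beta_j=1,\quad j=1,\dots,d.$$

Its analysis starts from two identities. Primes denote derivatives in $u$, and $\nabla$ denotes the gradient in $\theta$. Since $\nabla f_h=-M_h'$,

$$\nabla H_h(\theta;Q)=\int M_h'\log f_h=-\int M_hf_h'/f_h.\tag{4}$$

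Set $m=M_h/f_h$, $\psi=f_h'/f_h$ and

$$\Gamma_\theta(x)=-\int K_h(u-\theta^{\rm T}x)\log f_h(u)\,du,$$

$$\ell_{\theta,h}(x)=\nabla\Gamma_\theta(x)=\int K_h(u-\theta^{\rm T}x)\frac{M_h'(u)-xf_h'(u)}{f_h(u)}\,du.$$

If $\tilde f_h,\tilde M_h$ correspond to a second measure $\tilde Q$, then

$$\nabla H_h(\theta;\tilde Q)-\nabla H_h(\theta;Q)=(\tilde Q-Q)\ell_{\theta,h}-\int\frac{(\tilde M_h-m\tilde f_h)(\tilde f_h'-\psi\tilde f_h)}{\tilde f_h}.\tag{5}$$

To verify this, expand the product, integrate $m\tilde f_h'$ by parts, and use $Q\ell_{\theta,h}=\nabla H_h(\theta;Q)$. When $\tilde Q$ is the empirical measure of a sample from $Q$, we denote the last integral in (5) by $\Xi(\theta)$.

*Remark 1.* Formula (4) is an average derivative in the sense of Härdle and Stoker (1989). The usual device of trimming small values of its denominator would change the estimator. We use instead inequalities for non-negative smooth functions.

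*Remark 2.* Our bandwidth depends on $s$, and our results concern a global minimizer. We do not study adaptation or numerical optimization. We also assume exponential tails, whereas Samarov and Tsybakov (2004) need only finitely many moments.

## 3. Rates of convergence and root-$n$ consistency of $\hat B$

Let $l$ be the largest integer less than $s$. The norm $\|\varphi\|_s$ is the maximum of the sup-norms of the derivatives of order at most $l$ and the $(s-l)$-Hölder constants of those of order $l$.

The function $\Psi$ is invariant under permutation and rescaling of columns. Accordingly, let $\Delta(B,B')$ be the Euclidean distance between $B$ and $B'$ after normalizing their columns to unit length, minimized over signed permutations of columns. We take the columns of $B^*$ to have unit length.

**Condition 1.** *The kernel $K$ is an even, positive, infinitely differentiable probability density, with $K(t)\leq Ce^{-|t|/C}$ and $|K^{(k)}|\leq C_kK$ for every $k$.*

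The logistic density is an example. The Gaussian density is not.

**Condition 2.** *For every $x$, the norm $\|\cdot\|_s$ of the restriction of $p$ to the unit ball centred at $x$ is at most $Le^{-|x|/L}$, where $L\geq1$.*

**Condition 3.** *For some $\kappa>0$ and all $B$, $\ \Psi(B)-\Psi(B^*)\geq\kappa\Delta^2(B,B^*)$.*

Let $\mathcal P(s,L,\kappa)$ be the class of densities satisfying Conditions 2 and 3. Let $\mathcal P_0(s,L,\kappa)$ consist of its members supported in $\{|x|\leq L\}$.

Under Condition 2, $H$ is uniformly bounded on the unit sphere, so $|\det B^*|$ is bounded away from zero. After permuting and rescaling its columns, a matrix close to $B^*$ can be written as $B^*(I+b)$, where $b$ has zero diagonal and $|b|\asymp\Delta(B,B^*)$. We regard $\Psi$ locally as a function of $b$, and let $\hat b$ correspond to $\hat B$.

For $s>2$, Lemma 3 below shows that $\Psi$ is twice continuously differentiable. Condition 3 then says that the minimizer is unique up to the stated invariances and that the Hessian $\Lambda$ at $b=0$ is positive definite.

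**Condition 4.** *$h=n^{-\gamma}$, where $\gamma=1/(s+1)$ if $s\leq3$, and*

$$\frac14<\gamma<\min\Big\{\frac13,\frac{s-2}{2s-2}\Big\}\qquad\text{if }s>3.$$

**Theorem 1.** *Under Conditions 1 and 4, uniformly over $\mathcal P(s,L,\kappa)$,*

$$\Delta(\hat B,B^*)=O_p\big(n^{-r(s)}(\log n)^C\big)$$

*for some constant $C$. The logarithmic factor can be omitted if $s>3$. On $\mathcal P_0(s,L,\kappa)$ it can be omitted for every $s>2$.*

Define

$$\ell_\theta(x)=\frac{M'(\theta^{\rm T}x)-xf'(\theta^{\rm T}x)}{f(\theta^{\rm T}x)},\qquad \ell(x)=\big(\beta_k^{*\rm T}\ell_{\beta_j^*}(x)\big)_{k\neq j}.$$

**Theorem 2.** *Assume Conditions 1 and 2 and one of the following:*

*(a) $s>3$, and Conditions 3 and 4 hold;*

*(b) $s>2$, $p$ has the form (1) with at most one normal component, and $h=n^{-\gamma}$ with $0<\gamma<1/3$.*

*Then Condition 3 holds, ${\rm E}\ell(X)=0$, ${\rm E}|\ell(X)|^2<\infty$, and*

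$$\sqrt n\,\hat b=-\frac1{\sqrt n}\sum_{i=1}^n\Lambda^{-1}\ell(X_i)+o_p(1).$$

*Moreover, $-\Lambda^{-1}\ell$ is the efficient influence function for $B^*$ in the nonparametric model.*

We use the following conventions in the proofs. The vector $\theta$ ranges over an arbitrary fixed annulus $\Theta$ not containing the origin. Fix a smooth compactly supported $\chi:\mathbb R^d\to[0,1]$ equal to 1 on the unit ball. Put $T=1+\log^2h$, except on $\mathcal P_0$, where we put $T=L$. Let $P^T$ have density proportional to $p(x)\chi(x/T)$, so that $P^T=P$ on $\mathcal P_0$.

We write $a\lesssim a'$ for $a\leq CT^Ca'$. A quantity is *negligible* if it is $O(h^A)$ for every $A$. Constants are uniform in $\theta\in\Theta$ and over the class, and $\|\cdot\|$ denotes total variation. Conditions 1 and 2 are in force in the lemmas.

**Lemma 1.** *(i) For $k\geq1$, $\ |\nabla^kH_h(\theta;Q)|\leq C_kh^{-k}\int|x|^kdQ$.*

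*(ii) For every $t>0$,*

$$|\nabla H_h(\theta;Q)-\nabla H_h(\theta;\tilde Q)|\leq\frac Ch\Big(t\|Q-\tilde Q\|+\int_{|x|>t}|x|\,d(Q+\tilde Q)\Big).$$

*(iii) The difference $H_h(\theta;P^T)-H_h(\theta)$ and its gradient are negligible.*

*(iv) Let $\eta>0$. If $|\nabla F|\leq Ch^{1+\eta}$ and $|\nabla^kF|\leq C_kh^{-k-1}$ for all $k\geq1$ on an open set, then $|\nabla^2F|\leq C'h^{\eta/2}$ on any fixed compact subset.*

The next inequality controls the bias of (4) near the zeros of $f$. Its constant involves no lower bound on $f$.

**Lemma 2.** *Let $f,g\in C^3(\mathbb R)$, with $f>0$, $0\leq g\leq f$ and $|f''|,|f'''|,|g'''|\leq A$. Then, for every interval $\mathcal I$,*

$$\int_{\mathcal I}\frac{|g'f''-g''f'|}{f}\leq CA(|\mathcal I|+1),$$

*where $C$ is an absolute constant.*

**Lemma 3.** *(i) Let $2<s\leq3$, and let $Q$ be supported in $\{|x|\leq t\}$, $t\geq1$. Suppose that, for a given $\theta$ and unit vector $w$, its functions $f$ and $w^{\rm T}M$ have norms $\|\cdot\|_s$ at most $A$. Then*

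$$|w^{\rm T}\nabla(H_h-H_{h/2})(\theta;Q)|\leq CAt^2h^{s-1}.$$

*(ii) If $s>2$, then $H\in C^2$, $\ |\nabla H_h-\nabla H|\lesssim h^{(s\wedge3)-1}$, and $|\nabla^2H_h-\nabla^2H|\leq Ch^\eta$ for some $\eta>0$. In particular, the functions $\nabla^2H$ are equicontinuous over the class.*

*(iii) If $s\leq2$, then $|H_h-H|\lesssim h^s$.*

**Lemma 4.** *Let $h=n^{-\gamma}$, $0<\gamma<1$. Let the sample and all population quantities refer to $Q=P^T$, and put $\delta=(\log n)/(nh)$.*

*(i) With probability tending to one, simultaneously for all $\theta\in\Theta$,*

$$|(P_n-Q)\ell_{\theta,h}|\lesssim\big(h^{(s\wedge2)-2}n^{-1}\log n\big)^{1/2}+\delta,\qquad|\Xi(\theta)|\lesssim\delta/h,$$

$$|(P_n-Q)\Gamma_\theta|\lesssim(n^{-1}\log n)^{1/2}+\delta,\qquad|\hat H(\theta)-H_h(\theta;Q)-(P_n-Q)\Gamma_\theta|\lesssim\delta\log n.$$

*(ii) For fixed $\theta$ and a unit vector $w$,*

$${\rm var}(w^{\rm T}\Xi)\lesssim\frac{\log n}{n^2h^3},\qquad|{\rm E}\,w^{\rm T}\Xi|\lesssim\frac1{nh^2}.$$

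*If $s>1$ and $nh^{s+1}\leq1$, then $|{\rm E}\,w^{\rm T}\Xi|\lesssim(nh)^{-1+1/s}\log n$. If $w^{\rm T}X$ and $\theta^{\rm T}X$ are independent under $Q$, then ${\rm E}\,w^{\rm T}\Xi=0$.*

**Lemma 5.** *Let $s>2$. Then $P|\ell_\theta|^2\leq C$. Both for $Q=P$ and for $Q=P^T$, we have $\int f_h'^2/f_h\leq C$ and $Q|\ell_{\theta,h}|^2\leq C$. For fixed $p$ and $\theta$, $\ Q|\ell_{\theta,h}-\ell_\theta|^2\to0$ as $h\to0$.*

**Proof of Theorem 1.** Since $n\|P-P^T\|\to0$, we may assume that the sample comes from $P^T$. The eigenvalues of $\Sigma={\rm var}(X)$ are bounded, and they are bounded away from zero because the densities $f_\theta$ are bounded. Also, $S-\Sigma=O_p(n^{-1/2})$. Put $R=\hat H-H$, an even function. The matrix $\hat B$ minimizes the scale-invariant criterion

$$\hat\Psi(B)=\Psi(B)+\sum_jR\big(\beta_j/(\beta_j^{\rm T}S\beta_j)^{1/2}\big).\tag{6}$$

First let $s\leq2$, so that $n^{-1}=h^{s+1}$. By Lemmas 1(iii), 3(iii) and 4(i), with probability tending to one,

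$$|R(\theta)-R(\theta')|\lesssim h^s\log^2n+|\theta-\theta'|\,h^{s/2}\log n.$$

Here we use the bound on $(P_n-Q)\Gamma_\theta$ when $s<1$, and the bound on its gradient $(P_n-Q)\ell_{\theta,h}$ when $s\geq1$. Condition 3 and $\hat\Psi(\hat B)\leq\hat\Psi(B^*)$ now give $\Delta(\hat B,B^*)\lesssim h^{s/2}\log n$, as required.

Next let $s>2$. For the moment we use only $0<\gamma<1/3$. By (5) and Lemma 4(i), with probability tending to one, $|\nabla\hat H-\nabla H_h(\cdot;P^T)|\leq h^{1+\eta}$ on $\Theta$ for some $\eta>0$. Lemmas 1 and 3(ii) imply that

$$\sup_\Theta\big(|\nabla R|+|\nabla^2R|\big)=o_p(1).\tag{7}$$

Hence $\hat B$ is consistent, by (6) and Condition 3.

Write $\sigma_j^2=\beta_j^{*\rm T}\Sigma\beta_j^*$ and

$$\theta_j=\beta_j^*/\sigma_j,\qquad w_{kj}=\{\beta_k^*-(\beta_k^{*\rm T}\Sigma\theta_j)\theta_j\}/\sigma_j,\qquad Z_{kj}=w_{kj}^{\rm T}\nabla R(\theta_j).$$

With $\Sigma$ in place of $S$ in (6), the gradient of $\hat\Psi$ at $b=0$ is exactly $Z$. By (7), restoring $S$ changes it by $o_p(n^{-1/2})$. The first-order condition at $\hat b$ therefore yields

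$$\hat b=-(\Lambda+o_p(1))^{-1}\{Z+o_p(n^{-1/2})\}.\tag{8}$$

By (5), with $w=w_{kj}$,

$$Z_{kj}=w^{\rm T}\{\nabla H_h(\theta_j;P^T)-\nabla H(\theta_j)\}+(P_n-P^T)w^{\rm T}\ell_{\theta_j,h}-w^{\rm T}\Xi(\theta_j).\tag{9}$$

The middle term is $O_p(n^{-1/2})$ by Lemma 5. The last term has variance $o(n^{-1})$, since $\gamma<1/3$.

If $s\leq3$, the first term and the mean of the last term are together $\lesssim h^{s-1}+(nh^2)^{-1}=2n^{-r(s)}$. On $\mathcal P_0$ the hidden power of $T$ is a constant. If $s>3$, they are $\lesssim h^2+(nh)^{-1+1/s}\log n$. Under Condition 4 this is $O(n^{-1/2-\eta})$ for some $\eta>0$. ∎

**Proof of Theorem 2.** We first verify Condition 3 in case (b). The minimizer is unique by the Darmois–Skitovich theorem (Comon 1994). On matrices with unit columns, $\Psi$ is continuous and tends to infinity as $\det B\to0$. It thus suffices to prove quadratic growth near $b=0$.

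We may centre $U=B^{*\rm T}X$. Put $Y=(I+b)^{\rm T}U$. Then $\Psi(b)-\Psi(0)$ is the mutual information of the coordinates of $Y$. It dominates the squared Hellinger distance between the law of $Y$ and the product of its marginals. By the Cauchy–Schwarz inequality, it therefore dominates a constant multiple of ${\rm cov}(Y_j^i,Y_k)^2$, for fixed $i$ and $j\neq k$. Now

$${\rm cov}(Y_j^i,Y_k)=b_{kj}\,i\sigma_k^2\,{\rm E}U_j^{i-1}+b_{jk}\,{\rm E}U_j^{i+1}+O(|b|^2).$$

In each pair one variable, say $U_j$, is not normal, so ${\rm E}U_j^{i+1}\neq i\sigma_j^2{\rm E}U_j^{i-1}$ for some $i$. The linear forms in $(b_{kj},b_{jk})$ for this $i$ and for $i=1$ are linearly independent. This proves Condition 3.

In case (a), we have already shown that the first and last terms of (9) are $o_p(n^{-1/2})$. In case (b), take $\chi$ to be a product of functions of the $\beta_j^{*\rm T}x$. Then $w_{kj}^{\rm T}X$ and $\theta_j^{\rm T}X$ are independent under both $P$ and $P^T$. The first term of (9) vanishes by (4), and the last has mean zero. So the same conclusion holds.

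By Lemma 5, the middle term equals $(P_n-P)w_{kj}^{\rm T}\ell_{\theta_j}+o_p(n^{-1/2})$. We have $\ell_{c\theta}=\ell_\theta/c$, $\theta^{\rm T}\ell_\theta=1$ and $P\ell_\theta=\nabla H(\theta)$. The last identity shows that $P\ell$ is the gradient of $\Psi$ at $b=0$, which is zero. Thus $Z=P_n\ell+o_p(n^{-1/2})$, and (8) gives the expansion.

For efficiency, let $dP_t=(1+ta)\,dP$, where $a$ is a smooth compactly supported function minus its mean. These scores form a dense subspace of the centred functions in $L^2(P)$. Apply (5) with $Q=P$ and $\tilde Q=P_t$. We have $\tilde f_h\geq f_h/2$ for small $t$. Each factor in the numerator of the remainder is linear in $t$ and has norm $O(|t|)$ in $L^2(1/f_h)$. For the first factor this follows from ${\rm E}|X|^2<\infty$. For the second it follows from Lemma 5, applied to $P$ and to one fixed $P_{t_0}$. Letting $h\to0$, we obtain

$$\nabla H(\theta;P_t)=\nabla H(\theta)+tP(a\ell_\theta)+O(t^2)$$

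uniformly in $\theta$. In particular, $P(a\ell_\theta)$ is continuous in $\theta$. By Condition 3, any minimizer $b_t$ for $P_t$ is $O(t)$. Its first-order condition gives $b_t=-t\Lambda^{-1}P(a\ell)+o(t)$. This is the defining property of the efficient influence function (van der Vaart 1998, Section 25.3). ∎

## 4. Lower bounds

**Theorem 3.** *For every $s>0$ there exist $L,\kappa>0$ such that, for every $\eta>0$,*

$$\liminf_{n\to\infty}\ \inf_{\tilde B}\ \sup_{p\in\mathcal P_0(s,L,\kappa)}{\rm P}\big\{\Delta(\tilde B,B^*)\geq n^{-r(s)-\eta}\big\}\geq\frac12,$$

*where the infimum is over all estimators. If $s<3$, the same bound holds for the loss $|\tilde p-p^*(x_0)|$ at a suitable fixed point $x_0$.*

We use two priors with matching moments, a method of Lepski *et al.* (1999) applied to entropy by Wu and Yang (2016) and Han *et al.* (2020). Here the priors must also move the minimizer of $\Psi$ while preserving Condition 3.

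**Proof.** Write ${\rm Ent}(Y)$ for the differential entropy of $Y$. Let $q$ be an even $C^\infty$ density supported in $[-1/2,1/2]$ and equal to a positive constant on $[-1/4,1/4]$. Let $P_0$ have density $p_0(x)=\prod_jq(x_j)$, with associated functions $H_0,\Psi_0$.

By Theorem 2(b), $P_0$ satisfies Condition 3 with minimizer $I$. Throughout this proof we use the coordinates $B=I+b$. Choose a small ball $\mathcal N=\{|b|\leq c_0\}$ on which $\nabla^2\Psi_0\geq2\kappa_0I$, with $\kappa_0>0$. Write the first column of $B$ as $(1,\tau)$, $\tau\in\mathbb R^{d-1}$.

The function $\sqrt{p_0}$ is Lipschitz and compactly supported. Hence $P_0$ and its rotation by an angle $o(n^{-1/2})$ are asymptotically indistinguishable. This settles the case $s\geq3$. From now on let $s<3$.

*Step 1: the priors.* Fix an even integer $m\geq2$. Let $\nu_0$ and $\nu_1$ be the laws of $m^{-1}{\rm Bin}(m,1/2)$, conditioned on the binomial variable being even and odd, respectively. Integration against $\nu_0-\nu_1$ is a positive multiple of an $m$th finite difference. Thus the two laws have the same moments of order less than $m$. The function $\mathsf h(\lambda)=-\lambda\log\lambda-(1-\lambda)\log(1-\lambda)$ has negative $m$th derivative, so

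$$\omega=\int\mathsf h\,d(\nu_1-\nu_0)>0.$$

Let $Y_\lambda$ have density $(1-\lambda)q(y)+\lambda q(y-2)$. Fix an even integer $D\geq6$, and put $\varepsilon=1/(DN)$ and $\mu=\varepsilon^s/D$, where $N$ is a large integer. Given $\lambda_0^\pm,\dots,\lambda_{N-1}^\pm\in[0,1]$, let

$$V_\pm=\varepsilon(DJ+Y_{\lambda_J^\pm}),\qquad J\text{ uniform on }\{0,\dots,N-1\}.$$

Let $\xi=(\xi_2,\dots,\xi_d)$ be independent of $V_\pm$, with independent coordinates of density $q$. For a number $a\to0$ chosen below, let $P_\pm$ be the law of $(\pm3+V_\pm\mp a\xi_2,\ \xi)$, and put

$$P=(1-2\mu)P_0+\mu P_++\mu P_-.$$

The density of $V_\pm$, multiplied by $\mu$, consists of disjoint bumps of width $\varepsilon$ and height $O(\varepsilon^s)$. Hence $p$ has bounded support, satisfies Condition 2 with $L$ independent of $m$ and $D$, and obeys $\|p-p_0\|_\infty\leq C\varepsilon^s$.

Under the prior $\Pi_+$, all weights are independent, with $\lambda_k^+\sim\nu_0$ and $\lambda_k^-\sim\nu_1$. Under $\Pi_-$ the two laws are exchanged.

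Each choice of a sign and of $J=k$ determines a cell in $\mathbb R^d$. The $2N$ cells are disjoint, and each has probability $\mu/N=\varepsilon^{s+1}$, whatever the weights. On a cell, $p$ is affine in the corresponding weight. The two mixture densities of the sample therefore coincide unless some cell contains at least $m$ observations. That event has probability at most $2N(n\varepsilon^{s+1})^m$. Choose

$$\varepsilon\asymp n^{-(1+\alpha)/(s+1)},\qquad0<\alpha<1,\qquad m>2/\alpha.$$

The total variation distance between the mixtures then tends to zero.

*Step 2: the contrast.* We have $H-H_0\to0$ uniformly on $\Theta$. For large $n$, it therefore suffices to locate the minimizer and verify Condition 3 within $\mathcal N$.

Let $e$ be the first coordinate vector of $\mathbb R^{d-1}$, and put $E_\pm(\tau)={\rm Ent}(V_\pm+\tau^{\rm T}\xi)$. The projections of $P_0,P_+,P_-$ by $(1,\tau)$ have disjoint supports. Consequently, on $\mathcal N$,

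$$\Psi(b)=\Psi_0(b)+\Upsilon(b)+\mu E(\tau),\qquad E(\tau)=E_+(\tau-ae)+E_-(\tau+ae),\tag{10}$$

where $\Upsilon={\rm const}-2\mu H_0(\beta_1)+\sum_{j\geq2}(H-H_0)(\beta_j)$.

For $j\geq2$, the projection by $\beta_j$ of each of the three components contains an independent summand with density $q$, multiplied by a coefficient close to one. Its functions $f$ and $M$ thus have bounded norms $\|\cdot\|_3$. Take $h=\mu^{1/3}$. Lemma 3(i), summed over dyadic bandwidths, bounds the smoothing errors of both gradients by $Ch^2$. Lemma 1(ii) bounds the difference of the smoothed gradients by $C\mu/h=Ch^2$. Lemma 1(iv) gives the corresponding bounds for the Hessians. Hence

$$|\nabla\Upsilon|\leq C\mu^{2/3},\qquad|\nabla^2\Upsilon|=o(1)\qquad\text{on }\mathcal N.\tag{11}$$

Put $G(\lambda,\sigma)={\rm Ent}(Y_\lambda+\sigma^{\rm T}\xi)$. If the $\ell^1$ norm of $\tau$ is less than $(D-3)\varepsilon$, the projected cells are disjoint, and

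$$E_\pm(\tau)=-\log D+\frac1N\sum_kG(\lambda_k^\pm,\tau/\varepsilon).\tag{12}$$

For $|\sigma|\leq c_0$ the two bumps within a cell are also disjoint, so that

$$G(\lambda,\sigma)=\mathsf h(\lambda)+H_0((1,\sigma)).\tag{13}$$

*Step 3: the case $2<s<3$.* The function $F(t)=\int G(\lambda,te)\,d(\nu_1-\nu_0)(\lambda)$ is continuously differentiable by Lemma 3(ii), and $F(0)=\omega$. Also $F(t)\to0$ as $t\to\infty$, because $G(\lambda,te)-\log t\to{\rm Ent}(\xi_2)$. Choose $t_0>0$ with $F'(t_0)\neq0$, and take $D>t_0+4$ and $a=t_0\varepsilon$.

The argument for (11), with smoothness $s$ and $h=\mu^{1/s}$, now applies to the first column too. It gives $\nabla^2\Psi-\nabla^2\Psi_0\to0$ uniformly on $\mathcal N$. Thus Condition 3 holds with a constant depending only on $\Psi_0$.

The function $G$ is even in each coordinate of $\sigma$, and $\mu^{2/3}=o(\mu/\varepsilon)$ because $s<3$. By (10)–(12) and the law of large numbers, under $\Pi_\pm$,

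$$\nabla\Psi(0)=\pm(\mu/\varepsilon)\{F'(t_0)e_{21}+o_p(1)\},$$

where $e_{21}$ is the coordinate vector of $b_{21}$. The minimizer is $b^*=-(\nabla^2\Psi_0(0)+o(1))^{-1}\nabla\Psi(0)$. The inverse Hessian has positive diagonal entries. Hence, for some $c\neq0$,

$$b_{21}^*=\pm\varepsilon^{s-1}(c+o_p(1))\qquad\text{under }\Pi_\pm.\tag{14}$$

*Step 4: the case $s<2$.* Take $D=6$ and $a=(\mu/\log n)^{1/2}$. Then $\varepsilon=o(a)$ and $a^2=o(\mu)$. We need three properties of $E_\pm$.

(A) *Always $E_\pm(\tau)\geq E_\pm(0)$, and $E_\pm(\tau)\geq E_\pm(0)+c_1$ if $|\tau|\geq c_0\varepsilon$, where $c_1>0$.*

The difference is the mutual information of $V_\pm+\tau^{\rm T}\xi$ and $\tau^{\rm T}\xi$. The expectations of $(y,z)\mapsto\exp\{i\pi(y-z)/\varepsilon\}$ under their joint law and under the product of their laws differ by

$$\Big(\int q(y)\cos\pi y\,dy\Big)\big(1-|{\rm E}\exp(i\pi\tau^{\rm T}\xi/\varepsilon)|^2\big).$$

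This is bounded away from zero for $|\tau|\geq c_0\varepsilon$. Pinsker's inequality proves (A).

(B) *Uniformly for $a\leq|\tau|\leq1$, $E_\pm(\tau)\geq-o(1)$. For $|\tau|=2a$, $E_\pm(\tau)=o(1)$.*

Let $U$ be uniform on $[0,1]$. The distribution functions of $V_\pm$ and $U$ differ by $O(\varepsilon)$. The derivative of the density of $\tau^{\rm T}\xi$ has $L^1$ norm $O(1/|\tau|)$. The densities of $V_\pm+\tau^{\rm T}\xi$ and $U+\tau^{\rm T}\xi$ thus differ uniformly by $O(\varepsilon/a)$, and their entropies differ by $o(1)$. Finally, $0\leq{\rm Ent}(U+\tau^{\rm T}\xi)\leq\log(1+\sqrt d|\tau|)$.

(C) *$\nabla^2E_\pm\geq2\kappa_0\varepsilon^{-2}I$ for $|\tau|\leq c_0\varepsilon$, and $|\nabla^2E_\pm|\leq Ca^{-2}$ for $a\leq|\tau|\leq3a$.*

The first assertion follows from (12) and (13). For the second, let $Q$ be the law of $(V_\pm,\xi)$, and put $F_h(\sigma)=H_{ah}((1,a\sigma);Q)$ for $1/2<|\sigma|<4$. The density of $V_\pm$ is bounded. Hence $f$ and the last $d-1$ coordinates of $M$ have norms $\|\cdot\|_3$ at most $Ca^{-3}$. Lemmas 1(i) and 3(i) give $|\nabla^kF_h|\leq C_kh^{-k}$ and $|\nabla(F_h-F_{h/2})|\leq Ch^2$. Apply Lemma 1(iv) and sum over $h=1,1/2,\dots$. This bounds the Hessian of $\sigma\mapsto E_\pm(a\sigma)$ and proves (C).

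Under $\Pi_+$, (12) and (13) give $E_-(0)\geq E_+(0)+\omega/2$ with probability tending to one. We work on this event. Define the convex set

$$\mathcal C=\{b\in\mathcal N:|\tau-ae|\leq c_0\varepsilon\}.$$

For every $\tau$, at least one of $|\tau-ae|$ and $|\tau+ae|$ is at least $a$. Thus (A) and (B) yield

$$E(\tau)-E(ae)\geq c_2\mathbb 1(b\notin\mathcal C)-o(1),\qquad c_2=\min(c_1,\omega/2).$$

Let $b^0$ have the single non-zero entry $b^0_{21}=a$. By (10), (11) and $a^2=o(\mu)$,

$$\Psi(b)-\Psi(b^0)\geq\tfrac12\kappa_0|b|^2+\mu\{c_2\mathbb 1(b\notin\mathcal C)-o(1)\}.\tag{15}$$

So the minimizer satisfies $b^*\in\mathcal C$ and $|b^*|^2=o(\mu)$.

On $\mathcal C$, (C) and (11) give $\nabla^2\Psi\geq\kappa_0I$, and hence quadratic growth around $b^*$. On $\mathcal N\setminus\mathcal C$, (15) gives

$$\Psi(b)-\Psi(b^*)\geq\tfrac12\kappa_0(|b|^2+|b^*|^2)\geq\tfrac14\kappa_0|b-b^*|^2.$$

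Condition 3 again holds with a constant depending only on $\Psi_0$. The argument for $\Pi_-$ is symmetric, so

$$b_{21}^*=\pm a(1+o_p(1))\qquad\text{under }\Pi_\pm.\tag{16}$$

*Step 5: conclusion.* Both priors give probability tending to one to a fixed class $\mathcal P_0(s,L,\kappa)$. By (14) and (16), their targets are separated by $n^{-(1+\alpha)r(s)+o(1)}$. An estimator with error of smaller order would distinguish the priors. By Step 1, the two error probabilities of any test have sum at least $1-o(1)$. Since $\alpha$ is arbitrary, the first assertion follows for $s\neq2$. For $s=2$, use the construction with smoothness $s'$ slightly larger than 2. The constants $L$ and $\kappa$ can be kept fixed as $s'\downarrow2$.

Finally, take $x_0=(y,1/8,0,\dots,0)$ with $q'(y)\neq0$. Consider the density (1) built from $B=I+b$ and the projections of $P_0$. It is smooth in $b$, and its derivative in $b_{kj}$ at zero is $x_kq'(x_j)\prod_{i\neq j}q(x_i)$. At $x_0$ this is non-zero only for $(k,j)=(2,1)$. Hence

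$$p^*(x_0)=p_0(x_0)+c\,b_{21}^*+O(|b^*|^2+\varepsilon^s),\qquad c\neq0.$$

The values $p^*(x_0)$ are therefore separated to the same order. ∎

## 5. Asymptotics for estimators of the density $p^*$

Normalize the columns of $\hat B$ to unit length. Let $\tilde K$ be a smooth compactly supported kernel with integral one and vanishing moments of orders $1,\dots,l$, and let $\tilde h=n^{-1/(2s+1)}$. We use the product estimator of Samarov and Tsybakov (2004) with our directions:

$$\hat p(x)=|\det\hat B|\prod_{j=1}^d\frac1{n\tilde h}\sum_{i=1}^n\tilde K\Big(\frac{\hat\beta_j^{\rm T}(X_i-x)}{\tilde h}\Big).$$

**Theorem 4.** *Let $s>2$ and let Conditions 1 and 4 hold. For each $x$, uniformly over $\mathcal P(s,L,\kappa)$,*

$$\hat p(x)-p^*(x)=O_p\big(n^{-s/(2s+1)}+\Delta(\hat B,B^*)\big).$$

*Among all $s>0$, the rate $n^{-s/(2s+1)}$ is attainable at every point, uniformly over every class $\mathcal P_0(s,L,\kappa)$, if and only if $s\geq1+\sqrt2$.*

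**Proof.** Let $W(\theta)=(n\tilde h)^{-1}\sum_i\tilde K(\theta^{\rm T}(X_i-x)/\tilde h)$. By Condition 2, ${\rm E}W(\theta)=f_\theta(\theta^{\rm T}x)+O(\tilde h^s)$, and $\theta\mapsto f_\theta(\theta^{\rm T}x)$ is bounded and Lipschitz on $\Theta$.

Condition 2 also shows that $f_\theta(u){\rm E}(|X-x|^k\mid\theta^{\rm T}X=u)$ is bounded for each $k$. Hence each derivative of order at most $d$ of $v\mapsto W(\beta_j^*+\tilde hv)$ has variance at most $C/(n\tilde h)$. The Sobolev inequality on the unit ball gives

$${\rm E}\sup_{|\theta-\beta_j^*|\leq\tilde h}|W(\theta)-{\rm E}W(\theta)|^2\leq C/(n\tilde h).$$

Since $r(s)>1/3$, Theorem 1 implies $\Delta(\hat B,B^*)=o_p(\tilde h)$. After matching columns and signs, the last display therefore applies to each factor of $\hat p(x)$. This proves the first assertion.

By (3), $r(s)\geq s/(2s+1)$ exactly when $s^2-2s-1\geq0$. The second assertion follows from Theorems 1 and 3. ∎

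## Appendix. Proofs of the lemmas

We first record three facts. Let $\varphi\geq0$ on $\mathbb R$, $\|\varphi\|_s\leq1$ and $\varphi_h=K_h*\varphi$. Then

$$\varphi_h'^2\leq Ch^{(s\wedge2)-2}\varphi_h,\tag{17}$$

$$\varphi(u+t)\leq C(1+|t|/h)^s\{\varphi_h(u)+h^s\},\tag{18}$$

$$\int_{\mathcal I}\frac{|\varphi'|}{y+\varphi}\leq C(|\mathcal I|+1)\,y^{-1/s}\log(2/y),\qquad s>1,\quad0<y\leq1.\tag{19}$$

For (17), note that $|\varphi_h''|\leq Ch^{(s\wedge2)-2}$. Any non-negative function $v$ satisfies $v'^2\leq2v\sup|v''|$.

For (18), let $\pi$ be the Taylor polynomial of $\varphi(u+\cdot)$ of degree $l$. Since $K$ is bounded below on $[-1,1]$, we have $\int_{-1}^1|\pi(ht)|dt\leq C(\varphi_h(u)+h^s)$. Equivalence of norms on polynomials and the Taylor remainder bound give the claim.

For (19), cover $\mathcal I$ by intervals of length $y^{1/s}$. On each, a Taylor polynomial $\pi$ satisfies $|\varphi-\pi|\leq y$ and $|\varphi'-\pi'|\leq y^{1-1/s}$. The integral over this interval is at most $1+2\int|\pi'|/(y+|\pi|)$. This is $O(\log(2/y))$, since $|\pi|\leq2$ there and $\pi$ has a bounded number of monotone pieces.

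**Proof of Lemma 1.** For fixed $u$, consider the probability measure $K_h(u-\theta^{\rm T}x)dQ(x)/f_h(u)$. By Condition 1, each differentiation of the kernel in $\theta$ contributes a factor at most $C|x|/h$. Differentiate (4), and apply Hölder's inequality to the resulting products of moments of this measure. This gives (i).

For (ii), discard the part of $M_h$ coming from $|x|>t$, using $|f_h'|\leq Cf_h/h$. Then note that $z_2z_3/z_1$ is Lipschitz on the convex cone

$$\mathcal K=\{z:z_1>0,\ |z_2|\leq Cz_1,\ |z_3|\leq Cz_1\}.$$

Apply this to $(f_h,M_h/t,hf_h')$, coordinate by coordinate.

In (iii), the assertion about the gradient follows from (ii). Write $P=cP^T+(1-c)P'$, where $c=P\chi(\cdot/T)$. Both $1-c$ and $(1-c)\int|x|dP'$ are negligible. The entropy of this mixture differs from the mixture of the entropies by at most the binary entropy of $c$. Also $|H_h(\theta;Q)|\leq C(1+|\log h|+\int|x|dQ)$. This proves (iii).

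For (iv), Taylor's formula and equivalence of norms on polynomials give

$$|\nabla^2F(\theta)|\leq C_k\big(t^{-1}\sup|\nabla F|+t^{k-1}\sup|\nabla^{k+1}F|\big),$$

with suprema over the ball of radius $t$ around $\theta$. Take $t=h^{1+\eta/2}$ and $k$ large. ∎

**Proof of Lemma 2.** We separate the points near a non-degenerate minimum of $f$ from the others, as in Fefferman and Phong (1978). By homogeneity, take $A=1$. Put $W=g'f''-g''f'$ and $\rho=f^{1/3}+\max(f'',0)$.

For $v\in\{f,g,f-g\}$ and $t>0$, non-negativity gives

$$0\leq v\pm tv'+t^2v''/2+t^3/3.$$

Adding the two inequalities with $t=f^{1/3}$ shows that $v''\geq-3f^{1/3}$. Hence $|f''|,|g''|\leq3\rho$. Taking next $t=(f/\rho)^{1/2}\leq\rho$, we obtain

$$|f'|,|g'|\leq3(f\rho)^{1/2}.\tag{20}$$

Thus $|W|/f\leq C$ wherever $f''\leq20f^{1/3}$.

Consider a point $u$ with $a=f''(u)>20f(u)^{1/3}$. By (20), $|f'(u)|<0.06a^2$, while $f''\geq0.9a$ within distance $a/10$ of $u$. So $f$ has a local minimum $u_0$ within that distance. Put $a_0=f''(u_0)$ and $f_0=f(u_0)$. Then $f_0\leq a_0^3$ and $u\in\mathcal J=[u_0-a_0/4,u_0+a_0/4]$.

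The intervals $\mathcal J$ belonging to distinct minima are disjoint. Indeed, $f''$ vanishes between two minima, and any zero of $f''$ is at distance at least $a_0$ from $u_0$. Each interval has length at most $1/2$. It remains to show that $\int_{\mathcal J}|W|/f\leq C|\mathcal J|$.

On $\mathcal J$ we have $f(u_0+y)\asymp f_0+a_0y^2$ and $\rho\leq Ca_0$. Since $f'(u_0)=0$, (20) gives $|W(u_0)|\leq Ca_0(a_0f_0)^{1/2}$. The products of second derivatives cancel in $W'=g'f'''-g'''f'$. Therefore

$$|W(u_0+y)-W(u_0)|\leq C|y|\{a_0f(u_0+y)\}^{1/2}\leq Cf(u_0+y).$$

Consequently,

$$\int_{\mathcal J}\frac{|W|}f\leq C|\mathcal J|+Ca_0\int_{\mathbb R}\frac{(a_0f_0)^{1/2}}{f_0+a_0y^2}\,dy\leq C|\mathcal J|.\qquad∎$$

In the next two proofs, $Q$ is supported in a ball of radius $t$, with $t=CT$ for $Q=P^T$. Given a unit vector $w$, put $g=(f+w^{\rm T}M/t)/2$. This is the projected density weighted by $(1+w^{\rm T}x/t)/2\in[0,1]$, so $0\leq g\leq f$. Define $g_h$ and $\hat g$ in the same way.

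Let $\mathcal I$ be an interval of length $O(t)$ containing the unit neighbourhoods of all projected supports. By the exponential decay of $K$, the part of each integral below taken outside $\mathcal I$ is negligible.

**Proof of Lemma 3.** Put $K_1(y)=\int_y^\infty zK(z)dz\geq0$, $c_K=\int K_1$, and $\bar\varphi=h^{-1}K_1(\cdot/h)*\varphi$. Direct differentiation gives $\partial_h\varphi_h=h\bar\varphi''$. By (4), $w^{\rm T}\nabla H_h=2t\int g_h'\log f_h$. Hence

$$\partial_h\,w^{\rm T}\nabla H_h=2th\int\frac{g_h'\bar f''-\bar g''f_h'}{f_h}.$$

For $2<s\leq3$ and $\varphi\in\{f,g\}$,

$$|\bar\varphi''-c_K\varphi_h''|\leq CAh^{s-2},\qquad|\varphi_h'|\leq Cf_h/h,\qquad|\varphi_h''|+|\varphi_h'''|\leq CAh^{s-3}.$$

Replacing $\bar f'',\bar g''$ by $c_Kf_h'',c_Kg_h''$ changes the integral over $\mathcal I$ by at most $CAth^{s-3}$. Lemma 2 bounds the resulting integral by the same quantity. Integration from $h/2$ to $h$ proves (i).

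For (ii), apply (i) to $P^T$ with smoothness $s\wedge3$, and use Lemma 1(iii). This gives $|\nabla(H_h-H_{h/2})|\lesssim h^{(s\wedge3)-1}$. By Lemma 1(iv), $|\nabla^2(H_h-H_{h/2})|\leq Ch^\eta$. Both bounds can be summed over $h,h/2,\dots$, and $H_h\to H$ by dominated convergence. Equicontinuity follows from Lemma 1(i).

Part (iii) is a bias bound of the kind used by Han *et al.* (2020). For $P^T$ we have $\partial_hH_h=h\int\bar f'f_h'/f_h$. Inequality (17) holds also with $K_1$ in place of $K$, and (18) gives $\bar f\leq C(f_h+h^s)$. Using also $|f_h'|\leq Cf_h/h$, we get

$$|\bar f'|\leq Ch^{s/2-1}(f_h+h^s)^{1/2},\qquad|f_h'|/f_h\leq Ch^{s/2-1}(f_h+h^s)^{-1/2}.$$

Thus $|\partial_hH_h|\lesssim h^{s-1}$. Conclude by dyadic summation as before. ∎

**Proof of Lemma 4.** Put $\hat z=(\hat f,\hat g,h\hat f')$ and $\bar z={\rm E}\hat z$. The summands are bounded by $C/h$ and have variances at most $Cf_h/h$. All functions to which we apply a net argument have Lipschitz constants polynomial in $n$. Bernstein's inequality on a net of $\Theta\times\mathcal I$ gives, with probability at least $1-n^{-2}$,

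$$|\hat z-\bar z|\leq C\{(f_h\delta)^{1/2}+\delta\}\qquad\text{for all }\theta,u.\tag{21}$$

Write $m_g=g_h/f_h$. Then

$$w^{\rm T}\Xi=\frac{2t}h\int\Phi_u(\hat z(u))\,du,\qquad\Phi_u(z)=\frac{(z_2-m_gz_1)(z_3-h\psi z_1)}{z_1}.$$

On the cone $\mathcal K$,

$$|\Phi_u(z)|\leq C\min(z_1,|z-\bar z|^2/z_1),\qquad|\nabla_z\Phi_u(z)|\leq C\min(1,|z-\bar z|/z_1).$$

Suppose that $z\in\mathcal K$ satisfies the bound in (21). If $f_h$ exceeds a large multiple of $\delta$, then $z_1\geq f_h/2$. Otherwise $z_1\leq C\delta$. In either case,

$$|\Phi_u(z)|\leq C\delta,\qquad|\nabla_z\Phi_u(z)|^2\leq C\delta/(\delta+f_h).\tag{22}$$

*Part (i).* The bound on $\Xi$ follows from (22). On the support of $Q$, both $|\ell_{\theta,h}|$ and $|\Gamma_\theta|$ are $\lesssim1/h$. Jensen's inequality and (17) give

$$Q(w^{\rm T}\ell_{\theta,h})^2\lesssim\int\frac{f_h'^2+g_h'^2}{f_h}\lesssim h^{(s\wedge2)-2},\qquad Q\Gamma_\theta^2\leq\int f_h\log^2f_h\lesssim1.$$

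Bernstein's inequality on a net proves the two bounds for the linear terms.

Next,

$$H_h+(P_n-Q)\Gamma_\theta-\hat H=\int\{\hat f\log(\hat f/f_h)-\hat f+f_h\}.$$

The integrand is non-negative. Where $f_h\geq\delta$, it is at most $(\hat f-f_h)^2/f_h\leq C\delta$ by (21). Elsewhere $\hat f\leq C\delta$. The function $\log(\hat f/f_h)$ has Lipschitz constant $\lesssim1/h$ in $(\theta,u)$. Markov's inequality on a net therefore gives $\hat f/f_h\leq n^C$ on $\Theta\times\mathcal I$, with probability tending to one. The integrand is then at most $C\delta\log n$ throughout $\mathcal I$.

*Part (ii), variance.* Let $Y=\int\Phi_u(\hat z)du$. Let $Y^{(i)}$ be its value when $X_i$ is replaced by an independent copy. This replacement changes $\hat z$ by at most $C/(nh)$. On the event (21), the bounds (22) thus hold along the segment joining the two values. By Jensen's inequality, on this event,

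$$\sum_i{\rm E}\{(Y-Y^{(i)})^2\mid X_1,\dots,X_n\}\leq\frac Cn\int(\hat f+f_h)\frac\delta{\delta+f_h}\lesssim\frac\delta n.$$

Off this event the sum is at most $C/n$. The Efron–Stein inequality, ${\rm var}(Y)\leq\frac12\sum_i{\rm E}(Y-Y^{(i)})^2$, gives the variance bound.

*Part (ii), mean.* Put $U_i=\theta^{\rm T}X_i$ and $\delta_0=1/(nh)$. Fix $u$. By exchangeability,

$${\rm E}\Phi_u(\hat z)=\int\{g(y)-m_gf(y)\}K_h(u-y)\,{\rm E}\big(h\hat f'/\hat f-h\psi\mid U_1=y\big)\,dy.$$

Since $\int\{g(y)-m_gf(y)\}K_h(u-y)dy=0$, any constant may be subtracted from the conditional expectation. We subtract its value with the first observation deleted.

The ratio $h\hat f'/\hat f$ is a weighted average of the bounded numbers $(K'/K)((u-U_i)/h)$. Deleting $U_1$ changes it by at most $C/(1+S_u)$, where $S_u=\sum_{i\geq2}K((u-U_i)/h)$. Since ${\rm var}(S_u)\leq C{\rm E}S_u$, Chebyshev's inequality gives ${\rm E}(1+S_u)^{-1}\leq C/(1+nhf_h)$. Therefore

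$$|{\rm E}\,w^{\rm T}\Xi|\lesssim\frac{\delta_0}h\int\frac{A(u)}{\delta_0+f_h(u)}\,du,\qquad A(u)=\int|g(y)-m_g(u)f(y)|K_h(u-y)\,dy.\tag{23}$$

The inequality $A\leq2f_h$ gives the bound $1/(nh^2)$. Under independence, $g$ is a constant multiple of $f$, so $A=0$.

For the remaining bound, write

$$g(y)-m_gf(y)=\{g(y)-g_h(u)\}-m_g\{f(y)-f_h(u)\}.$$

With $\bar K(y)=\int_{|y|}^\infty K$, this implies

$$A(u)\leq2\int\bar K(y/h)\,(|f'|+|g'|)(u-y)\,dy.$$

If $h^s\leq\delta_0$, then (18) gives $\delta_0+f(u-y)\leq C(1+|y|/h)^s\{\delta_0+f_h(u)\}$. Using $g\leq f$ and (19), we find

$$\int\frac A{\delta_0+f_h}\leq Ch\int\Big(\frac{|f'|}{\delta_0+f}+\frac{|g'|}{\delta_0+g}\Big)\lesssim h\,\delta_0^{-1/s}\log n.$$

Substitution in (23) completes the proof. ∎

**Proof of Lemma 5.** Fix $2<\varrho<3-2/s$. If $\varphi\geq0$ is supported in an interval of bounded length, then

$$\int|\varphi_h'|^\varrho\varphi_h^{1-\varrho}\leq C\|\varphi\|_s.\tag{24}$$

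To see this, assume by homogeneity that $\|\varphi\|_s=1$. By (17), the integrand is at most $C|\varphi_h'|\varphi_h^{-(\varrho-1)/2}$. Apply (19) to $\varphi_h$ on the unit neighbourhood of the support. The set $\{y/2<\varphi_h\leq y\}$ contributes at most $Cy^{(3-\varrho)/2-1/s}\log(2/y)$, which is summable over dyadic $y\leq1$. Outside that neighbourhood the integrand is at most $Ch^{-\varrho}\varphi_h$, whose integral there is negligible.

Use a smooth partition of unity to write the density of $Q$ as $\sum_{z\in\mathbb Z^d}p_z$, with $p_z\geq0$ supported within distance $d$ of $z$. Note that

$$x_kp_z=(x_k+|z|+d)p_z-(|z|+d)p_z.$$

Thus $f$ and each coordinate of $M$ are sums and differences of non-negative functions $\varphi_z$, with supports of bounded length, such that

$$\varphi_z\leq C(1+|z|)f,\qquad\|\varphi_z\|_s\leq Ce^{-|z|/C}.$$

By (24) and Minkowski's inequality, $f_h'/f_h$ and $M_h'/f_h$ are bounded in $L^\varrho(f_h)$.

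Let $\zeta$ have density $K$ and be independent of $X\sim Q$. Then $\theta^{\rm T}X+h\zeta$ has density $f_h$, and $\ell_{\theta,h}(X)$ is the conditional expectation, given $X$, of

$$\frac{M_h'-Xf_h'}{f_h}(\theta^{\rm T}X+h\zeta).$$

By Hölder's inequality, this variable is bounded in $L^{\varrho'}$ for $2<\varrho'<\varrho$. For fixed $\zeta$ and $P$-almost every value of $X$, it converges to $\ell_\theta(X)$. The density of $Q$ converges pointwise to $p$ and is at most $2p$ for small $h$. Fatou's lemma and uniform integrability give the assertions. ∎
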